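# A cube law for U-shaped learning in a gradient-ascent Maximum Entropy learner

Claude

*Autonomous unpublished manuscript*

## Abstract

How often can a learner whose fit to the data only improves get worse on the test? This paper answers that question for a gradient-ascent Maximum Entropy phonotactic learner that starts from zero weights and is tested on legal against illegal words. Its forced-choice log-odds can rise and fall any number of times, but only at a price in training time. If the initial rate of improvement is $\sigma$, the least time needed for $N$ relapses from level $a$ to level $b$ is asymptotically $8N^3(a-b)^2/(b\sigma)$. No constraint set is faster, and the constant is attained both with three real-valued constraints and with binary constraints. The bound comes from a sharp crossing inequality that holds for gradient ascent on any smooth concave function.

## 1 Introduction

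Children sometimes master a pattern, lose it, and master it again (Marcus et al., 1992; Tessier, 2019). A model can be made to do the same by changing its input partway through training (Rumelhart and McClelland, 1986). It is less clear what can happen when the input is fixed, the initial state is neutral, and the test covers the whole language.

Moreton (2018) studied that situation for a Maximum Entropy learner and proved that two-alternative forced-choice (2AFC) performance never changes faster than it does at the start. His footnote 2 observes that this leaves room for U-shaped curves, although his simulations produced none. The question here is what a U costs. How much of what has been learned can be lost, and how long must training last for the loss to happen repeatedly?

Work in optimization does not seem to settle this. The objective itself improves at a decreasing rate (Moreton, 2018, Proposition 1; Barzilai et al., 2025), but the test measures something else. Gradient curves of convex functions can oscillate indefinitely (Bolte and Pauwels, 2022), although their lengths can be bounded (Manselli and Pucci, 1991; Gupta et al., 2021). The usual dimension-free estimate of length shows that $N$ relapses take time at least of order $N^2$ (Equation 10 below). That estimate counts the distance travelled and ignores the cost of turning around. I know of no earlier result giving the true order or its constant.

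In outline, the results are these. Performance can decline from zero initial weights with only five binary constraints (Section 3). Each reversal permanently uses up some of the learner's speed (Section 4), so the number of reversals grows at most as the cube root of training time (Section 5). A construction (Section 6) shows that this bound is asymptotically exact. The same construction determines the greatest possible depth of a relapse and the set of possible curve shapes (Section 7).

## 2 The learner and the experiment

The model is that of Moreton (2018), in continuous time. There are $n$ candidates and $m$ constraints, and column $j$ of the $m\times n$ matrix $C$ is the score vector of candidate $j$. Weights $\mathbf w$ determine harmonies $\mathbf h=C^T\mathbf w$ and probabilities $p_j=e^{h_j}/Z$, where $Z=\sum_j e^{h_j}$. Given a training distribution $\mathbf p^+$, the learner climbs the concave log-likelihood $L=\sum_j p_j^+\log p_j$ with velocity

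$$\mathbf v=\frac{d\mathbf w}{dt}=\nabla L=C(\mathbf p^+-\mathbf p).$$

A test pair is drawn from distributions $\mathbf r^+$ and $\mathbf r^-$. Under the Luce choice rule, the expected log-odds of a correct response is

$$\lambda(t)=\mathbf g\cdot\mathbf w(t),\qquad \mathbf g=C(\mathbf r^+-\mathbf r^-).$$

We assume $\mathbf g\ne\mathbf 0$. A learner is *matched* if $\mathbf w(0)=\mathbf 0$ and $\mathbf p^+-\mathbf p(0)=\alpha(\mathbf r^+-\mathbf r^-)$ for some $\alpha>0$. It is *standard* if $\mathbf w(0)=\mathbf 0$, $\mathbf p^+=\mathbf r^+$ is uniform on a set of legal candidates, and $\mathbf r^-$ is uniform on the rest. A standard learner is matched, with $\alpha$ equal to the proportion of illegal candidates.

Write $E(t)=\|\mathbf v(t)\|^2$. Then $dL/dt=E$, so the log-likelihood gained by time $t$ is $G(t)=\int_0^tE$. Concavity gives two familiar facts (see Brézis, 1973). First, $E'=2\mathbf v^T(\nabla^2L)\mathbf v\le0$. Second, $L$ lies below its tangent planes, so

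$$\int_s^tE\;\le\;\mathbf v(s)\cdot(\mathbf w(t)-\mathbf w(s))\qquad(s\le t).\tag{1}$$

For a matched learner, put $\sigma=\lambda'(0)$. Since $\mathbf v(0)=\alpha\mathbf g$, we have $\sigma=\alpha\|\mathbf g\|^2$. Together with (1) at $s=0$, this gives

$$\|\mathbf g\|^2E(0)=\sigma^2,\qquad|\lambda'(t)|\le\sigma,\qquad\|\mathbf g\|^2G(t)\le\sigma\lambda(t).\tag{2}$$

Adding a constant to a constraint does not affect $\lambda$. Multiplying all scores by $\kappa$ replaces $\lambda(t)$ by $\lambda(\kappa^2t)$. The natural measure of training time is therefore $\sigma t$, which neither operation changes.

A *zigzag* of height $d>0$ with $K$ *legs* is a sequence $t_0<\dots<t_K$ such that the differences $\lambda(t_k)-\lambda(t_{k-1})$ alternate in sign and have magnitude at least $d$. For $0<b<a$, a learner has *$N$ relapses from $a$ to $b$ by time $T$* if there are times $t_1<\dots<t_{2N}\le T$ with $\lambda(t_k)\ge a$ for odd $k$ and $\lambda(t_k)\le b$ for even $k$.

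## 3 Performance can decline without transfer

We start with an example small enough to lie within the family that Moreton sampled. His runs ended at $t=3$, whereas the example concerns large $t$.

**Proposition 1.** *There is a standard learner with 5 binary constraints and 14 candidates such that $\lambda'(t)<0$ for all sufficiently large $t$.*

*Proof.* Two binary features divide the candidates into cells $00,01,10,11$, of sizes $1,3,3,7$. One candidate in each cell is legal. The constraints are two copies of each feature, and one constraint that scores 1 when the features disagree.

By symmetry, the two features have the same total weight $\theta$. Let $\phi$ be the weight of the fifth constraint. The four cells have harmonies $0,\ \theta+\phi,\ \theta+\phi,\ 2\theta$, so $\lambda=(\phi-6\theta)/10$. Set $x=\theta+\log\sqrt7$ and $y=\phi+\log(3/\sqrt7)$. Both start positive. The cell probabilities are proportional to $e^{-x},e^y,e^y,e^x$, and hence

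$$x'=-\frac{\sinh x}{\cosh x+e^y},\qquad y'=\frac12-\frac{e^y}{\cosh x+e^y}.$$

While $y\ge0$ we have $y'\ge\frac12-e^y/(1+e^y)\ge-y/4$, so $y(t)\ge y(0)e^{-t/4}$.

The variable $x$ is positive and decreasing, and $y$ is bounded because $y'<0$ whenever $e^y>\cosh x$. It follows that $x\to0$, and then that $y\to0$. Thus $x'/x\to-1/2$, which makes both $x$ and $x'$ of order $o(y)$. Since $y'=-y/4+O(x^2+y^2)$, we obtain $\lambda'=-(1+o(1))\,y/40$. □

## 4 Every reversal costs speed

This section and the next allow any initial weights and any test distributions. For an interval $I$, let $\bar{\mathbf v}_I$ and $\bar E_I$ be the averages of $\mathbf v$ and $E$ over $I$.

**Proposition 2.** *Let $I=[t_0,t_1]$, $J=[t_1,t_2]$, and $r=|I|/|J|$. Put $\Gamma(r)=1$ for $r\le1$ and $\Gamma(r)=1+(r-1)^2/(4r)$ for $r>1$. Then*

$$\|\bar{\mathbf v}_I-\bar{\mathbf v}_J\|^2\le\Gamma(r)\,\bigl(E(t_0)-E(t_2)\bigr).\tag{3}$$

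*Proof.* Set $t=t_2$ in (1) and integrate over $s\in I$. The right side of (1) is the derivative in $s$ of $-\frac12\|\mathbf w(t_2)-\mathbf w(s)\|^2$, so

$$\int_I(s-t_0)E(s)\,ds+|I||J|\,\bar E_J\;\le\;\tfrac12|I|^2\|\bar{\mathbf v}_I\|^2+|I||J|\;\bar{\mathbf v}_I\cdot\bar{\mathbf v}_J.\tag{4}$$

Let $\theta=(s-t_0)/|I|$. Integration by parts gives

$$\tfrac12|I|^2\bar E_I-\int_I(s-t_0)E\,ds=\tfrac12|I|^2\int_I\theta(1-\theta)(-E')\,ds.$$

Since $\|\bar{\mathbf v}_I\|^2\le\bar E_I$, Equation 4 implies

$$2\,\bar{\mathbf v}_I\cdot\bar{\mathbf v}_J\ge2\bar E_J-r\int_I\theta(1-\theta)(-E')\,ds.$$

Using also $\|\bar{\mathbf v}_J\|^2\le\bar E_J$, we get

$$\|\bar{\mathbf v}_I-\bar{\mathbf v}_J\|^2\le\bar E_I-\bar E_J+r\int_I\theta(1-\theta)(-E')\,ds.$$

Now $\bar E_I=E(t_1)+\int_I\theta(-E')\,ds$ and $\bar E_J\ge E(t_2)$. The right side is therefore at most

$$\int_I\bigl(\theta+r\theta(1-\theta)\bigr)(-E')\,ds+\int_J(-E')\,ds.$$

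The maximum of $\theta+r\theta(1-\theta)$ on $[0,1]$ is $\Gamma(r)\ge1$, which proves (3). □

The next step is to add up these losses along a zigzag. The difficulty is that (3) weakens when a long leg precedes a short one. Uneven timing nevertheless gains the learner nothing, apart from end effects.

**Proposition 3.** *If $[s,t]$ contains a zigzag of height $d$ with $K>4$ legs, then*

$$\|\mathbf g\|^2\bigl(E(s)-E(t)\bigr)\ge\frac{4d^2(K-4)^3}{(t-s)^2}.\tag{5}$$

*Proof.* By compactness, choose among such zigzags one that maximizes $\sum_k|\lambda(t_k)-\lambda(t_{k-1})|$. It is *tight*: on each leg, $\lambda$ stays between its values at the two ends. Otherwise, moving an endpoint into that leg would increase the sum.

Measure $\lambda$ in units of $d$ and time in units of $u=(t-s)/(K-4)$. Define the *cost* of an interval to be $u^2\|\mathbf g\|^2/d^2$ times the fall across it in the original function $E$. Costs are nonnegative and additive. If the mean slopes of $\lambda$ on adjacent intervals $I,J$ differ by $D\ge0$ in the new units, then (3) gives

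$$\operatorname{cost}(I\cup J)\ge D^2/\Gamma(r)\ge4D-4\Gamma(r).\tag{6}$$

We claim that every tight zigzag of height 1, with any number $K$ of legs of lengths $\ell_1,\dots,\ell_K$, satisfies

$$\operatorname{cost}[t_0,t_K]\ge\sum_{k=1}^K(12-8\ell_k)-37.\tag{7}$$

For our zigzag, $\sum\ell_k\le K-4$. So (7) gives a cost of at least $4K-5\ge4(K-4)$, which is (5).

We prove (7) by induction on $K$. For $K\le3$ its right side is negative, so let $K\ge4$.

Suppose first that $\ell_K<1/4$. Apply the first inequality in (6) with $J$ the last leg and $I$ a vanishingly short final piece of the preceding leg. By tightness $D\ge1/\ell_K$, so the last leg costs at least $1/\ell_K^2>12$. Delete it and apply the induction hypothesis.

Now suppose $\ell_K\ge1/4$. Call leg $k$ *ordinary* if $1<k<K$ and $\ell_k\le2$. Around each turning point $t_k$, $1\le k<K$, choose two intervals:

- $J_k$ is the initial piece of leg $k+1$ of length $\min(\ell_{k+1},2)/2$.
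- $I_k$ is the second half of leg $k$ if that leg is ordinary. Otherwise it is the final piece of leg $k$ of length $\min(\ell_k/2,|J_k|)$.

These intervals do not overlap. Let $D_k$ and $r_k$ be the corresponding values of $D$ and $r$. By tightness, $D_k$ is the sum of the absolute mean slopes on $I_k$ and $J_k$. Both halves of each ordinary leg are used, so

$$\sum_kD_k\ge\sum_{k\text{ ordinary}}2/\ell_k.$$

We can have $r_k>1$ only when leg $k$ is ordinary and $\ell_{k+1}<\ell_k$. In that case leg $k+1$ is either ordinary or last. Put $\psi(x)=4(x-1)^2/x$. For $0<x,y\le2$, Cauchy–Schwarz gives

$$\frac{(x-y)^2}{xy}=xy\Bigl[\bigl(\tfrac1x-1\bigr)-\bigl(\tfrac1y-1\bigr)\Bigr]^2\le(x+y)\Bigl[\frac{(x-1)^2}x+\frac{(y-1)^2}y\Bigr]\le\psi(x)+\psi(y).$$

Thus $4\Gamma(r_k)\le4+\psi(\ell_k)+\psi(\ell_{k+1})$ when $r_k>1$, and $4\Gamma(r_k)=4$ otherwise. Each ordinary leg contributes at most two $\psi$ terms. The last leg contributes at most one, and $\psi\le9$ on $[1/4,2]$. Summing (6),

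$$\operatorname{cost}[t_0,t_K]\ge\sum_{k\text{ ordinary}}\Bigl(\frac8{\ell_k}-2\psi(\ell_k)\Bigr)-4(K-1)-9.\tag{8}$$

The summand equals $16-8\ell_k$. This is negative for the other interior legs, so the inequality survives their inclusion. The cost is then at least $\sum_{k=2}^{K-1}(12-8\ell_k)-13$, which implies (7). □

## 5 Reversals accumulate no faster than the cube root of time

A learner that spends speed at time $t$ must have kept that speed until then, gaining log-likelihood all the while. A limit on the gain is thus a limit on late reversals.

**Proposition 4.** *Suppose $[0,T]$ contains a zigzag of height $d$ with $K\ge2$ legs, and let $\Theta=\|\mathbf g\|^2\,G(T)\,T/d^2$. Then for every integer $B\ge1$,*

$$K\le\Theta^{(1+1/B)/3}+5B+1.\tag{9}$$

*Consequently $\Theta\ge(1-o(1))K^3$ as $K\to\infty$, where the error term depends on $K$ alone.*

*Proof.* For $\tau\le T$, Cauchy–Schwarz gives the length estimate

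$$\int_0^\tau|\lambda'|\le\|\mathbf g\|\sqrt{\tau G(T)}=d\sqrt{\Theta\tau/T}.\tag{10}$$

Hence $\Theta\ge K^2$, and at most one leg lies inside $[0,T/\Theta]$.

Cut the remaining time at the points $\tau_i=T\Theta^{i/B-1}$, $0\le i\le B$. At most $B$ legs have a cut point in their interior. Put $H_i=\tau_i-\tau_{i-1}$ and $\nu_i=E(\tau_{i-1})-E(\tau_i)$. By Proposition 3, the number of legs inside $[\tau_{i-1},\tau_i]$ is at most

$$4+\bigl(\|\mathbf g\|^2\nu_iH_i^2/(4d^2)\bigr)^{1/3}.$$

We also have

$$\sum_i\tau_{i-1}\nu_i\le\int_0^Tt\,(-E')\,dt=G(T)-TE(T)\le G(T),$$

$$\sum_iH_i\tau_{i-1}^{-1/2}=\Theta^{1/(2B)}\sum_iH_i\tau_i^{-1/2}\le2\,\Theta^{1/(2B)}\sqrt T.$$

By Hölder's inequality,

$$\sum_i(\nu_iH_i^2)^{1/3}\le\Bigl(\sum_i\tau_{i-1}\nu_i\Bigr)^{1/3}\Bigl(\sum_iH_i\tau_{i-1}^{-1/2}\Bigr)^{2/3}\le\bigl(4\,G(T)\,T\,\Theta^{1/B}\bigr)^{1/3}.$$

Adding up the legs gives (9). The last assertion follows on taking $B=\lceil\sqrt K\rceil$. □

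Propositions 2–4 use only the facts that $L$ is concave and twice continuously differentiable and that $\lambda$ is linear. They apply equally to a coefficient or a prediction in least-squares regression, or to a logit in logistic regression, trained by gradient flow in any dimension.

## 6 A standard learner can be steered along a prescribed path

To show that the bound is exact, we first choose a trajectory and then build an objective to fit it, as in convex interpolation (Taylor et al., 2017). The additional task here is to make the objective a likelihood with a neutral initial state and a matched test, while controlling the initial slope.

Let $\mathbf u:[0,T]\to\mathbb R^2$ be a polygonal path starting at $\mathbf 0$, with velocity $\mathbf v_k$ on $[t_{k-1},t_k]$, where $0=t_0<\dots<t_K=T$. Let $f$ be its first coordinate, and call $\int_0^t\|\mathbf u'\|^2$ its *energy* at time $t$. The path is *admissible* if

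1. $\mathbf v_j\cdot\mathbf v_k\ge\|\mathbf v_k\|^2$ whenever $j<k$, and
2. $f(t_k)$ exceeds the energy at $t_k$ for every $k\ge1$.

**Proposition 5.** *For every admissible path and every $\varepsilon>0$, there is a standard learner with three constraints such that $|\lambda(t/\sigma)-f(t)|<\varepsilon$ on $[0,T]$. There is also a standard learner with binary constraints that has this property.*

*Proof.* We first add a coordinate that records the energy. Condition 1 makes $\|\mathbf v_k\|$ nonincreasing. For large $M$, let $z_k$ be the smaller root of $Mz=\|\mathbf v_k\|^2+z^2$. These roots are nonnegative, are nonincreasing in $k$, and tend to 0 as $M\to\infty$. Append $z_k$ to $\mathbf v_k$, fixing $M$ large enough that Condition 2 still holds. Condition 1 is also preserved.

From now on $\mathbf u$ is the resulting path in $\mathbb R^3$. With $\mathbf q=(0,0,M)$ we have $\mathbf q\cdot\mathbf v_k=\|\mathbf v_k\|^2$, so $\mathbf q\cdot\mathbf u(t)$ is its energy. Put $\mathbf i=(1,0,0)$ and

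$$\mathbf n_0=\mathbf q-\mathbf i,\qquad\mathbf n_k=\mathbf q-\mathbf v_k,\qquad\beta_k=\mathbf n_k\cdot\mathbf u(t_k)\quad(k\ge1).$$

By Condition 2 and piecewise linearity, $\mathbf n_0\cdot\mathbf u(t)\le0$ throughout. For $k\ge1$, the quantity $\mathbf n_k\cdot\mathbf v_j=\|\mathbf v_j\|^2-\mathbf v_k\cdot\mathbf v_j$ is nonnegative for $j<k$, zero for $j=k$, and nonpositive for $j>k$. Hence

$$\mathbf n_k\cdot\mathbf u(t)\le\beta_k\ \text{ on }[0,T],\quad\text{with equality on }[t_{k-1},t_k].\tag{11}$$

In particular $\beta_k\ge0$. The path thus slides along a succession of walls, and we use rare candidates to supply them.

Take a large integer $R$ and an integer $S\ge R\max_ke^{R\beta_k}$. The candidates are as follows.

| Status | Number | Score vector |
|---|---|---|
| legal | $R-1$ | $\mathbf i$ |
| legal | $1$ | $\mathbf i+R\mathbf n_0$ |
| illegal | $RS$ | $\mathbf 0$ |
| illegal | $S$ | $R\mathbf n_0$ |
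| illegal, for each $k\ge1$ | $\lceil Se^{-R\beta_k}/R\rceil$ | $R\mathbf n_k$ |

The count in the last row, divided by $RS$, lies between $e^{-R\beta_k}/R^2$ and twice that value. Let $R\to\infty$. The mean legal score is exactly $\mathbf q$, and the mean illegal score tends to $\mathbf n_0$. So $\mathbf g\to\mathbf i$, $\alpha\to1$, and $\sigma\to1$.

Up to a constant, $L(\mathbf w)=\mathbf q\cdot\mathbf w-\log Y(\mathbf w)$, where $Y=Z/(RS)$. On the path, (11) and $\mathbf n_0\cdot\mathbf u\le0$ give

$$\log Y(\mathbf u(t))\le\frac1R+\frac{2K}{R^2}+\frac{e^{\max f}}S.\tag{12}$$

For every $\mathbf w$ and every $k\ge1$,

$$\log Y(\mathbf w)\ge\max\{0,\ R(\mathbf n_k\cdot\mathbf w-\beta_k)-2\log R\}\ge\mathbf n_k\cdot\mathbf w-\beta_k-\frac{2\log R}R.\tag{13}$$

On $(t_{k-1},t_k)$, concavity and (11) give

$$\begin{aligned}\frac12\frac d{dt}\|\mathbf w-\mathbf u\|^2&=(\nabla L(\mathbf w)-\mathbf v_k)\cdot(\mathbf w-\mathbf u)\\&\le L(\mathbf w)-L(\mathbf u)-\mathbf v_k\cdot(\mathbf w-\mathbf u)\\&=\mathbf n_k\cdot\mathbf w-\beta_k-\log Y(\mathbf w)+\log Y(\mathbf u).\end{aligned}$$

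By (12) and (13), this has an upper bound that tends to 0 uniformly in $t$. Therefore $\mathbf w\to\mathbf u$ and $\lambda\to f$ uniformly. Since $\sigma\to1$ and $|\lambda'|\le\sigma$, also $\lambda(t/\sigma)\to f(t)$ uniformly.

For the binary version, fix one such learner. By continuous dependence on the scores, we may take them to be rational. After shifting and scaling, they lie in $[0,1]$. Replace each candidate $x$ by $P$ copies with the same legality. Replace each constraint $c_i$ by a list of $Q$ binary constraints, chosen so that a uniformly random member of the list scores all the copies independently and gives each copy of $x$ a 1 with probability $c_i(x)$. Rationality guarantees such lists, with a common length $Q$.

Harmonies obey $\mathbf h'=C^TC(\mathbf p^+-\mathbf p)$, so only inner products of score vectors matter (Moreton et al., 2017). In the new learner, the inner product between distinct copies of $x$ and $y$ is $Q\sum_ic_i(x)c_i(y)$. That of a copy of $x$ with itself is $Q\sum_ic_i(x)$. Copies of a candidate therefore keep a common harmony, and the vector of these harmonies obeys

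$$\mathbf h'=Q\,(C^TC+\Delta/P)(\mathbf p^+-\mathbf p).$$

Here probabilities are summed over copies, and $\Delta$ is diagonal with entries $\sum_ic_i(x)(1-c_i(x))$. The factor $Q$ only changes the unit of time. After removing it and letting $P\to\infty$, both the initial slope and the curve on bounded intervals converge to those of the original learner. □

In the three-constraint learner, a proportion tending to 1 of the test pairs match score $\mathbf i$ against score $\mathbf 0$. Each of those pairs has log-odds $w_1\to f$. The prescribed rises and falls therefore appear on nearly every test pair, as well as in the mean.

## 7 The bounds meet

The main result now follows.

**Proposition 6 (cube law).** *Fix $0<b<a$. Let $T_N$ be the infimum of $\sigma T$ over all matched learners that have $N$ relapses from $a$ to $b$ by time $T$. Then, as $N\to\infty$,*

$$T_N=(8+o(1))\,\frac{(a-b)^2}{b}\,N^3.\tag{14}$$

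*The same formula holds if the infimum is restricted to standard learners with three constraints, or to standard learners with binary constraints.*

*Proof.* Put $d=a-b$ and $K=2N$.

For the lower bound, we may assume that the last relapse ends at $T$. The relapse times together with $t_0=0$ form a zigzag of height $d$ with $K$ legs. By (2), $\|\mathbf g\|^2G(T)\le\sigma b$. Proposition 4 gives $\sigma bT/d^2\ge(1-o(1))K^3$.

For the upper bound, let $R=\lceil\sqrt K\rceil$ and $M=K+2R$. Number the segments of a path $k=R,\dots,R+K-1$, and give them velocities

$$\mathbf v_k=\delta\Bigl(\frac{(-1)^{k-R}}k,\ y_k\Bigr),\qquad y_k=2\sqrt{\Bigl(1+\frac1R\Bigr)\Bigl(\frac1k-\frac1M\Bigr)}.$$

The first segment lasts $aR/\delta$, and each later segment $k$ lasts $dk/\delta$. The first coordinate then runs through $0,a,b,a,b,\dots,a,b$.

To check Condition 1, take $j<k$ and put $i=k-j$. Then

$$\frac{y_j^2}{y_k^2}=\Bigl(1+\frac ij\Bigr)\Bigl(1+\frac i{M-k}\Bigr)\le\Bigl(1+\frac iR\Bigr)^2,$$

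and so

$$y_k(y_j-y_k)=\frac{y_j^2-y_k^2}{1+y_j/y_k}\ge\frac{4(1+1/R)\,i}{jk\,(2+i/R)}\ge\frac2{jk}\ge\frac1{jk}+\frac1{k^2}.$$

This implies $\mathbf v_j\cdot\mathbf v_k\ge\|\mathbf v_k\|^2$.

The total duration is $T=(\frac12+o(1))dK^2/\delta$. The total energy is

$$\delta\Bigl[d\sum_k\Bigl(\frac1k+4\Bigl(1+\frac1R\Bigr)\Bigl(1-\frac kM\Bigr)\Bigr)+O(1)\Bigr]=(2+o(1))\,dK\delta.$$

Choose $\delta$ to make this equal to $(1-1/K)b$. Condition 2 then holds, because $f\ge b$ at the end of every segment, and $T=(1+o(1))d^2K^3/b$.

Finally, carry out this construction with $a+\varepsilon$ and $b-\varepsilon$ in place of $a$ and $b$. Proposition 5 supplies learners of both kinds with $N$ relapses from $a$ to $b$. Letting $\varepsilon\to0$ gives (14). □

The same learners show that the constant 1 in $\Theta\ge(1-o(1))K^3$ cannot be improved. Three further results follow from the construction. The first gives the exact depth of a single relapse: the sooner a level is reached, the more of it must be kept.

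**Proposition 7.** *For a matched learner and $0<s\le t$,*

$$\lambda(t)\ge\frac{\lambda(s)^2}{\sigma s}.\tag{15}$$

*Conversely, if $a^2/\tau<b<a$ with $\tau>0$, some standard learner reaches $a$ by time $\tau/\sigma$ and later falls to $b$.*

*Proof.* By Cauchy–Schwarz and (2),

$$\lambda(s)^2\le s\|\mathbf g\|^2G(s)\le s\|\mathbf g\|^2G(t)\le s\sigma\lambda(t).$$

For the converse, choose $a_1>a$ and $b_1<b$ with $a_1^2/\tau<b_1$. Put $\rho=a_1/\tau$, and choose $y>0$ with $\tau(\rho^2+y^2)<b_1$. Use velocity $(\rho,y)$ for time $\tau$, and then velocity $\delta(-y,2\rho)$ until $f=b_1$. The inner product of the two velocities is $\delta\rho y$, whereas the second has squared norm $O(\delta^2)$. The second segment adds only $O(\delta)$ to the energy. So the path is admissible for small $\delta$, and Proposition 5 applies. □

If the swings are allowed to occur at arbitrarily high levels of performance, the exponent drops from 3 to 3/2.

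**Proposition 8.** *For all sufficiently large $K$, the infimum of $\sigma T$ over matched learners with a $K$-leg zigzag of height $d$ in $[0,T]$ lies between $2d(K-4)^{3/2}$ and $23\,dK^{3/2}$.*

*Proof.* The lower bound is (5) combined with $\|\mathbf g\|^2E(0)=\sigma^2$.

For the upper bound, put $\rho=(128K)^{-1/2}$ and $H=Kd/\rho$. Use velocity $(1/2,1/3)$ for time $H$. Then, for $k=1,\dots,K$, use velocity $((-1)^k\rho,y_k)$ for time $d/\rho$, where $y_k=\frac14-\frac k{8K}$.

Condition 1 holds for large $K$, because $y_k(y_j-y_k)\ge1/(64K)=2\rho^2$ for $j<k$, and $y_k(\frac13-y_k)\ge\frac1{48}\ge\rho/2+\rho^2$. Condition 2 holds because the total energy is at most $(\frac{13}{36}+\frac1{16}+\rho^2)H<H/2-d$. The duration is $2\sqrt{128}\,dK^{3/2}$. Since $2\sqrt{128}<23$, we can enlarge $d$ slightly and apply Proposition 5. □

Without a limit on the initial slope, only two restrictions on shape remain.

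**Proposition 9.** *The uniform limits on $[0,T]$ of matched learning curves are exactly the continuous functions $f\ge0$ with $f(0)=0$. Standard learners with three constraints suffice.*

*Proof.* Necessity follows from (2). For sufficiency, we may assume that $f$ is piecewise linear and positive on $(0,T]$, with slopes $s_1,\dots,s_K$. Put $A=2\max|s_k|$. Stretch time by a factor of $1/\delta$ and use velocities $\mathbf v_k=\delta\,(s_k,\,A(K+1-k))$. For $j<k$,

$$\mathbf v_j\cdot\mathbf v_k-\|\mathbf v_k\|^2\ge\delta^2(A^2-A^2/2)>0.$$

The total energy is $O(\delta)$, so the path is admissible for small $\delta$. Apply Proposition 5, and scale the scores to restore the unit of time. □

## 8 Discussion

In Moreton's setting, improving faster than the initial rate requires transfer. Getting worse does not. A learner with zero initial weights and unchanging data can return almost to chance any number of times, so a U-shaped curve is not by itself evidence of transfer or of a change of strategy. Once the initial slope is known, however, the model limits both the depth and the number of relapses, whatever the constraints are. Proposition 9 shows why that slope must be resolved or independently bounded, a need anticipated in Moreton's footnote 5. With $m$ binary constraints, for instance, $\sigma=\alpha\|\mathbf g\|^2\le m$.

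The constant in (14) is asymptotic in $N$, and the learners that attain it have very large candidate sets. Several questions remain open:

▷ Legal words are a vanishing fraction of the candidates in Proposition 5. What is the best constant when that fraction is fixed, say at one half?

▷ With one constraint, the weight moves monotonically and no relapse is possible. Three constraints attain the cube law. What can two do?

▷ Which linguistically motivated constraint sets guarantee monotone performance for every target language? Proposition 1 shows that being small and binary is not enough.
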